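# Critical Amplitudes for Periodic Model Noise in the Mean-Field Ensemble Kalman Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble Kalman methods are often used to calibrate models whose output fluctuates rapidly with the parameter. Dunbar, Duncan, Stuart and Wolfram showed formally that the mean-field ensemble Kalman sampler ignores a periodic perturbation $G_1(x/\epsilon)$ of the forward map as $\epsilon\to0$. We determine how large this perturbation may be. Consider $aG_1(x/\epsilon)$ with $a=O(1/\epsilon)$, where $G_1\neq0$ has mean zero and $\nabla G_1$ has an absolutely convergent Fourier series. We attach to $G_1$ an index $p\in\{2,3,\dots,\infty\}$. The perturbation is averaged out on bounded time intervals, for all underlying models with bounded first and second derivatives and all Schwartz initial densities, if and only if $a=o(\epsilon^{-(1-1/p)})$. The critical exponents that occur are exactly $\frac12,\frac23,\frac34,\dots$ and $1$. The value $\frac12$ is generic when parameter and data both have dimension at least two. For finite $p$ we identify the limit at the threshold. It contains a ratchet drift which, for almost every linear model, moves a sampler started at the exact posterior permanently away from it. Finally, a suitable finite time step restores averaging for every such $G_1$ when $a=o\big(\epsilon^{-1}(\log\epsilon^{-1})^{-1/2}\big)$.

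## 1. Introduction

This paper concerns the limits of the denoising property of the ensemble Kalman sampler (EKS). Our main message is that the mean-field EKS tolerates periodic model errors of diverging amplitude, but only up to a sharp threshold set by the asymmetry of the error. At this threshold the sampler can return the correct spread around an incorrect mean. Subsection 1.1 formulates the problem and the main theorem. Subsection 1.2 discusses earlier work, and Subsection 1.3 lists the contributions and gives the plan of the paper.

### 1.1. The Setting

We wish to infer $x\in\mathbb R^d$ from data $y=G_0(x)+\xi\in\mathbb R^K$, where $\xi\sim\mathcal N(0,I)$ and the prior is $\mathcal N(0,\Sigma)$. A general noise covariance $\Gamma$ is reduced to $I$ by multiplying the data and the forward map by $\Gamma^{-1/2}$. The algorithm can evaluate only
$$G_\epsilon(x)=G_0(x)+a\,G_1(x/\epsilon),\qquad 0<\epsilon\le1,\quad a\ge0 .$$
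Thus $a$ measures the model error in units of the observational noise.

Write $\operatorname{Cov}(U,V)=\mathbb E[(U-\mathbb EU)V^\top]$, with no conjugation for complex variables. The mean-field EKS is
$$
\begin{aligned}
dX_t&=-B_t\big(G_\epsilon(X_t)-y\big)\,dt-C_t\Sigma^{-1}X_t\,dt+\sqrt{2C_t}\,dW_t,\\
B_t&=\operatorname{Cov}\big(X_t,G_\epsilon(X_t)\big),\qquad C_t=\operatorname{Cov}(X_t,X_t),
\end{aligned}\tag{1.1}
$$
with $X_0\sim\rho_{\rm in}$ independent of $W$. We call $B_t$ the *gain* and set $m_t=\mathbb EX_t$. Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ and $e_k(z)=e^{ik\cdot z}$. The following assumption is in force throughout.

**Assumption 1.1.**

1. The *profile* $G_1=\sum_{l\ne0}g_le_l$ maps $\mathbb T^d$ to $\mathbb R^K$, and $0<\sum_l|l||g_l|<\infty$.
2. A *problem* consists of $y\in\mathbb R^K$, $\Sigma\succ0$, a map $G_0\in C^2$ with bounded first and second derivatives, and a probability density $\rho_{\rm in}$ in the Schwartz class.

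Equation (1.1) is then globally well posed (Lemma A.1). Let $\rho^{\epsilon,a}_t$ be the law of $X_t$, and let $\bar\rho^{\,0}_t$ be the law obtained with $a=0$. With $W_2$ the Wasserstein distance, define
$$\mathcal E_T(\epsilon,a)=\sup_{t\le T}W_2\big(\rho^{\epsilon,a}_t,\bar\rho^{\,0}_t\big).$$

Formal Perturbation Result 3.1 of [7] predicts that $\mathcal E_T(\epsilon,1)\to0$. We ask how fast $a$ may grow without destroying this conclusion. The answer involves an index $p=p(G_1)\in\{2,3,\dots,\infty\}$, given explicitly in Definition 3.1. We use the convention $1/\infty=0$.

**Theorem 1.2.** *Let $a=a(\epsilon)\ge0$ with $\epsilon a(\epsilon)$ bounded. Then $\mathcal E_T(\epsilon,a(\epsilon))\to0$ as $\epsilon\to0$, for every problem and every $T>0$, if and only if*
$$a(\epsilon)=o\big(\epsilon^{-(1-1/p)}\big).$$
*When this condition fails, convergence already fails for a linear $G_0$ and a Gaussian $\rho_{\rm in}$. If $d,K\ge2$, every value of $p$ occurs.*

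### 1.2. Literature Review

The EKS was introduced in [8], and its finite-ensemble correction is analysed in [9]. For linear forward maps, Wasserstein stability is proved in [4] and the mean-field limit in [6]. Time-uniform covariance bounds for the gradient-based variant were obtained recently in [15]. A different derivative-free sampler, whose fast scale belongs to the algorithm, is studied in [13, 5]. The closest work is [7], which introduces the periodic model used here and treats amplitude one by formal expansion. We know of no earlier result for the EKS with growing amplitude.

Our corrector method is classical [2, 12]. The drift that limits the EKS is also known in passive transport, where it is an instance of a ratchet effect [14]. Vergassola and Avellaneda [17] showed by multiscale expansion that a prescribed compressible flow of mean zero can carry a tracer with nonzero mean velocity. Their paper contains the cell formula for this velocity, its weak-flow expansion, its vanishing for odd and for steady gradient flows, and the sine–cosine flow of Section 2. The example of Subsection 4.2 rests on Taylor dispersion [16]. Our use of moments of the slow variable, resolved in the fast variable, follows an idea of Aris [1].

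Homogenization of McKean–Vlasov equations is studied in [10], and with rates in [3]. The theorem of [3] assumes a centering condition, and coefficients that depend regularly on the law uniformly in $\epsilon$. In general (1.1) has neither property. Its fast flow is multiplied by the gain, and the gain is itself a large oscillatory functional of the law. Fast variation of the gain must be controlled, because a time-dependent flow can produce transport even when each frozen flow produces none [17]. This control is the main step in our proof.

### 1.3. Our Contributions

Under Assumption 1.1 we prove the following.

- Averaging holds below the critical amplitude, with an explicit error bound on bounded time intervals. For finite $p$, the limit at the critical amplitude is an EKS with an additional constant-in-space drift (Theorem 3.3).
- For finite $p$ and linear models started at the posterior, we compute the resulting bias uniformly in time. It is nonzero for almost every model (Theorem 3.5).
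- We determine the possible and the generic values of $p$ (Proposition 3.2).
- No profile is averaged out for all problems when $a\epsilon$ tends to a positive constant (Theorem 4.1). In an example solved for all amplitudes, the variance remains at its prior value when $a\epsilon\to\infty$ (Theorem 4.2).
- An Euler step slightly larger than $\epsilon^2$ removes the ratchet drift, and reaches amplitude $1/\epsilon$ up to a logarithmic factor (Theorem 5.1).

Section 2 explains the mechanism in an example. Section 3 treats $a\ll1/\epsilon$, and Section 4 treats larger amplitudes and completes the proof of Theorem 1.2. Section 5 concerns time discretization, and Section 6 concludes. The remaining proofs are in the appendices. Throughout,
$$\delta=a\epsilon .$$

## 2. Motivating Example

Subsection 2.1 gives a heuristic calculation, which is not used in any proof. Subsection 2.2 shows that large amplitudes arise from accurate data.

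### 2.1. A Bias From Mean-Zero Noise

Take $d=K=2$, $y=0$, $\Sigma=I$ and
$$G_0(x)=x,\qquad G_1(z)=(\sin z_1,\ \cos z_1).$$
The posterior is $\mathcal N(0,\frac12I)$, and we start the sampler there. Suppose that $B$ and $C$ keep their noise-free values $\frac12I$. The first component of the noise then gives the phase $z_1=x_1/\epsilon$ an equilibrium density proportional to $e^{\delta\cos z_1}$, which is nearly uniform for small $\delta$. Under this density, however, the second component $a\cos z_1$ has mean approximately $a\delta/2=a^2\epsilon/2$. The sampler should therefore behave as though the second datum had been shifted.

Theorem 3.5 confirms this. For $a=(\lambda/\epsilon)^{1/2}$ with $\lambda>0$ fixed, and small $\epsilon$, it gives
$$\sup_{t\ge0}\,W_2\Big(\rho_t^{\epsilon,a},\ \mathcal N\big((0,-\tfrac\lambda4(1-e^{-t})),\tfrac12I\big)\Big)\le c\sqrt\epsilon .$$

### 2.2. Accurate Data

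Now keep the amplitude equal to one, as in [7]. Let $G_0$ be linear, let the noise and prior covariances be $\gamma^2I$ and $\gamma^2\Sigma$, and let the data be $\gamma y$. In the variable $x/\gamma$ the sampler is (1.1), with $(\epsilon,a)$ replaced by $(\epsilon/\gamma,1/\gamma)$.

In the example above, the error is therefore small relative to the posterior width when $\epsilon\ll\gamma^3$. When $\gamma^3\ll\epsilon\ll\gamma^2$, Theorem 3.5(iii) shows that the mean travels unboundedly many standard deviations in any fixed time. This happens although the posterior covers more and more periods of the noise.

## 3. Averaging and the Ratchet Drift

Subsection 3.1 defines the index $p$, Subsection 3.2 gives the limit theorem, and Subsection 3.3 specializes to linear models. The conclusion is that, when $\delta\to0$ and $\delta^p/\epsilon$ stays bounded, a drift independent of $x$ is the only effect of the noise that survives.

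### 3.1. The Ratchet Velocity

Fix $B\in\mathbb R^{d\times K}$ and $C\succ0$. Put $b=-BG_1$ and $q_k=k^\top Ck$, and write $\langle\cdot\rangle$ for the mean over $\mathbb T^d$. Define operators, acting componentwise, by
$$Qe_k=e_k/q_k\ \ (k\ne0),\qquad Q1=0,\qquad \mathcal T=b\cdot\nabla Q .$$
If $C\succeq\Lambda^{-1}I$, then $|k|\le|k|^2\le\Lambda q_k$. Hence $\mathcal T$ has norm at most $\Lambda|B|\sum_l|g_l|$ on the space of absolutely convergent Fourier series. Set
$$\mathcal V_n(B,C)=\langle\mathcal T^{n-1}b\rangle,\qquad n\ge2 .$$
This vector is a homogeneous polynomial of degree $n$ in $B$. It is real-analytic in $C$, because its Fourier sum converges uniformly for complex matrices near $C$.

**Definition 3.1.** The index $p(G_1)$ is the least $n\ge2$ such that $\mathcal V_n$ is not identically zero as a function of $(B,C)$. If there is no such $n$, then $p=\infty$.

For small $B$ let
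$$\phi=(I-\mathcal T)^{-1}b,\qquad \chi=Q\phi,\qquad \mathcal V=\langle\phi\rangle=\sum_{n\ge2}\mathcal V_n .$$
Then $b\cdot\nabla\chi=\phi-b$ and $C:\nabla^2\chi=\mathcal V-\phi$, so $\chi$ solves the cell problem
$$b+b\cdot\nabla\chi+C:\nabla^2\chi=\mathcal V(B,C).\tag{3.1}$$
The Neumann series shows that $(B,C)\mapsto\chi\in C^2(\mathbb T^d)$ is smooth. It also gives, locally uniformly in $C$,
$$\|\chi\|_{C^2}+\|\partial_C\chi\|_{C^2}\le c|B|,\qquad\|\partial_B\chi\|_{C^2}\le c.\tag{3.2}$$
Let $\mu$ be the invariant probability measure of $b\cdot\nabla+C:\nabla^2$ on $\mathbb T^d$. Integrating (3.1) against $\mu$ gives $\mathcal V=\int b\,d\mu$, which is the velocity of [17].

**Proposition 3.2.** *Equip the profiles with the norm $\sum_l|l||g_l|$.*

1. *If $d=1$, or if $G_1$ is odd about some point, then $p=\infty$.*
2. *If $d,K\ge2$, then $G_1=(\sin z_1,\cos((n-1)z_1),0,\dots,0)$ has $p=n$ for each $n\ge2$. Moreover $p=2$ on an open dense set.*
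3. *If $d\ge2$ and $K=1$, then $p\ge3$, with equality on an open dense set.*

The proof is in Appendix C.

### 3.2. The Small $\epsilon$ Limit

For $\lambda\ge0$ let $\bar\rho^{\,\lambda}_t$ be the law of the solution of
$$d\bar X_t=\big[-\bar B_t(G_0(\bar X_t)-y)-\bar C_t\Sigma^{-1}\bar X_t+\lambda\,\mathcal V_p(\bar B_t,\bar C_t)\big]dt+\sqrt{2\bar C_t}\,dW_t.\tag{3.3}$$
Here $\bar X_0=X_0$, $\bar B_t=\operatorname{Cov}(\bar X_t,G_0(\bar X_t))$, and $\bar C_t$ is the covariance of $\bar X_t$. Put
$$\lambda_\epsilon=\delta^p/\epsilon=a^p\epsilon^{p-1},\qquad \eta=\delta+|\lambda_\epsilon-\lambda| .$$
When $p=\infty$ we set $\lambda=\lambda_\epsilon=0$ and $\mathcal V_p=0$. The next theorem is proved in Appendices A and B.

**Theorem 3.3.** *Fix a profile, a problem, $T>0$ and $\lambda\ge0$. There are $c,\eta_0>0$ such that, whenever $\eta\le\eta_0$,*
$$\sup_{t\le T}W_2\big(\rho_t^{\epsilon,a},\bar\rho_t^{\,\lambda}\big)\le c\,\eta .$$

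**Remark 3.4.**

- The case $a=1$, $\lambda=0$ proves the prediction of [7] under Assumption 1.1. The same conclusion holds for every profile when $a=o(\epsilon^{-1/2})$.
- For scalar data it holds when $a=o(\epsilon^{-2/3})$, and for a scalar parameter when $a=o(\epsilon^{-1})$.
- Both periodic perturbations in the numerical experiments of [7] are odd. They have $p=\infty$ and so have no ratchet drift.

### 3.3. Linear Models

Let $G_0(x)=Ax$. The posterior is $\mathcal N(m_{\rm post},C_{\rm post})$, where $C_{\rm post}=(A^\top A+\Sigma^{-1})^{-1}$ and $m_{\rm post}=C_{\rm post}A^\top y$. It is stationary for the noise-free EKS, so any departure from it is caused by $G_1$.

**Theorem 3.5.** *Let $p<\infty$, let $G_0(x)=Ax$, and let $\rho_{\rm in}$ be the posterior. Set $v=\mathcal V_p(C_{\rm post}A^\top,C_{\rm post})$.*

*(i) For each $\lambda\ge0$ there are $c,\eta_0>0$ such that $\eta\le\eta_0$ implies*
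$$\sup_{t\ge0}W_2\Big(\rho_t^{\epsilon,a},\ \mathcal N\big(m_{\rm post}+\lambda(1-e^{-t})v,\ C_{\rm post}\big)\Big)\le c\,\eta .$$

*(ii) The vector $v$ is nonzero for Lebesgue-almost every $(A,\Sigma)$.*

*(iii) If $v\neq0$, $\delta\to0$ and $\lambda_\epsilon\to\infty$, then $\sup_{t\le T}|m_t|\to\infty$ for every $T>0$.*

The proof is in Appendix B. In (i) the limiting law is Gaussian with exactly the right covariance, so its shape gives no warning of the bias.

## 4. A Barrier for Every Profile

Symmetry can remove the ratchet drift, but a second obstruction appears when $a$ is of order $1/\epsilon$. The noise then changes the gain by a non-vanishing amount. Subsection 4.1 proves this for all profiles, and Subsection 4.2 follows an example through all amplitudes.

### 4.1. Renormalization of the Gain

**Theorem 4.1.** *Fix a profile and $T>0$. Let $G_0(x)=Ax$ with $A^\top G_1\not\equiv0$, and let $\rho_{\rm in}$ have covariance $2C_{\rm post}$. There is $\delta_1>0$ such that*
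$$\liminf_{n\to\infty}\mathcal E_T(\epsilon_n,a_n)>0\tag{4.1}$$
*whenever $\epsilon_n\to0$ and $a_n\epsilon_n\to\delta_\infty\in(0,\delta_1]$. Moreover, for every $\delta_\infty\in(0,\infty)$ there is a linear problem with Gaussian $\rho_{\rm in}$ for which (4.1) holds whenever $\epsilon_n\to0$ and $a_n\epsilon_n\to\delta_\infty$.*

This is proved in Appendix B. The main theorem now follows.

*Proof of Theorem 1.2.* If $a\epsilon^{1-1/p}\to0$, then $\delta\to0$ and $\lambda_\epsilon\to0$. Theorem 3.3 with $\lambda=0$ gives convergence.

Otherwise, choose $\epsilon_n\to0$ along which $a\epsilon^{1-1/p}$ is bounded away from zero and $a\epsilon\to\delta_\infty<\infty$. If $\delta_\infty>0$, apply Theorem 4.1. If $\delta_\infty=0$, then $p<\infty$, and along a subsequence $\lambda_\epsilon$ tends to a limit in $(0,\infty]$. Theorem 3.5 then gives a linear problem for which convergence fails. The last assertion follows from Proposition 3.2. ∎

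### 4.2. An Example for All Amplitudes

**Theorem 4.2.** *Let $d=2$, $K=1$, $G_0(x)=x_2$, $G_1(z)=\cos z_1$, $\Sigma=I$ and $\rho_{\rm in}=\mathcal N(0,I)$. Put $\theta=(1+\delta^2/2)^{-1}$. For every $T>0$,*
$$\lim_{\epsilon\to0}\ \sup_{a\ge0}\ \sup_{t\le T}\left|\operatorname{Var}\big(X^{(2)}_t\big)-\frac1{1+\theta^2(1-e^{-2t})}\right|=0 .$$

The proof is in Appendix C.

**Remark 4.3.**

- The noise-free sampler corresponds to $\theta=1$. The variance thus evolves as if the precision of the observation had been multiplied by $\theta^2$.
- When $a\epsilon\to\infty$, the variance stays at its prior value.
- This profile is odd about $(\pi/2,0)$. By Theorems 3.3 and 4.2, averaging holds for this problem if and only if $a\epsilon\to0$, with no upper restriction on $a$.

## 5. A Finite Time Step Removes the Ratchet

The ratchet needs the phase $X_t/\epsilon$ to respond to the noise, which it does on the time scale $\epsilon^2$. A much longer time step randomizes the phase between evaluations. That large steps can leave a microscale unresolved is a known idea for gradient descent [11]. Consider the mean-field Euler scheme
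$$X_{n+1}=X_n-hB_n\big(G_\epsilon(X_n)-y\big)-hC_n\Sigma^{-1}X_n+\sqrt{2C_n}\,\big(W_{(n+1)h}-W_{nh}\big),$$
where $B_n=\operatorname{Cov}(X_n,G_\epsilon(X_n))$ and $C_n$ is the covariance of $X_n$.

**Theorem 5.1.** *Fix a profile, a problem and $T>0$. There are $c,c_1,\eta_0>0$ with the following property. If $a\ge1$, $h\ge\epsilon^2$ and*
$$\eta_h:=a\big(\sqrt h+e^{-h/(c_1\epsilon^2)}\big)\le\eta_0,$$
*then $\max_{nh\le T}W_2\big(\operatorname{Law}(X_n),\bar\rho^{\,0}_{nh}\big)\le c\,\eta_h$. For $a<1$ the same holds with $a$ replaced by $1$ in $\eta_h$.*

The proof is in Appendix D.

**Remark 5.2.**

- With $h=c_1\epsilon^2\log(1/\epsilon)$, the error vanishes whenever $a\epsilon\sqrt{\log(1/\epsilon)}\to0$, whatever the value of $p$.
- In the example of Subsection 2.1, the step $h=\epsilon^{3/2}$ is asymptotically unbiased, whereas the continuous-time sampler is not.

## 6. Conclusions

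Among periodic perturbations of amplitude $O(1/\epsilon)$, we have determined exactly how far the averaging result of [7] extends. The limit is set by a ratchet drift when $p$ is finite, and by renormalization of the gain when $p=\infty$.

Some questions remain open. For $a\epsilon\to\infty$ we prove failure only in the example of Theorem 4.2. For $a\epsilon\to\delta_\infty>0$ we prove that averaging fails, but we do not identify the limiting law in general. All results concern the mean-field equation and periodic noise, and we make no claim about finite ensembles or random perturbations.

## Appendix A. Multiscale Analysis of the Gain

Write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, and put
$$Y_t=X_t-m_t,\qquad Z_t=X_t/\epsilon,\qquad B^0_t=\operatorname{Cov}(X_t,G_0(X_t)),$$
$$f_t(x)=-B_t(G_0(x)-y)-C_t\Sigma^{-1}x .$$
Inside expectations, $e_k$ and $G_1$ are evaluated at $Z_t$, and all other functions at $X_t$.

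### A.1. Preliminaries

**Lemma A.1.** *Equations (1.1) and (3.3) have unique global solutions, with finite moments of all orders and positive definite covariance. In both cases, with the respective gain and covariance,*
$$\dot C=2\big(C-BB^\top-C\Sigma^{-1}C\big).\tag{A.1}$$

*Proof.* In each case the forward map $G$ is Lipschitz. The coefficients are therefore locally Lipschitz on the open subset of $L^2(\Omega)$ where the covariance is positive definite. Picard iteration gives a unique local solution, whose law is determined by $\rho_{\rm in}$. Itô's formula gives (A.1), to which the extra drift in (3.3) does not contribute.

By (A.1), $C_t\preceq e^{2t}C_0$. Cauchy–Schwarz gives $BB^\top\preceq\operatorname{Lip}(G)^2\operatorname{tr}(C)\,C$. Hence $B$ is bounded and $\dot C\succeq-cC$ on bounded intervals, so $C_t\succeq e^{-ct}C_0$. The drift of the mean is then at most $c(1+|m_t|)$, and the solution is global. Higher moments are finite because the coefficients grow at most linearly. ∎

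For the rest of this appendix, except in Lemma A.4, we assume that for some $\Lambda\ge1$ and $\tau<\infty$
$$\mathbb E|X_t|^4\le\Lambda,\qquad C_t\succeq\Lambda^{-1}I\qquad(0\le t\le\tau),\tag{H}$$
and that $\delta\le\delta_0\le1$. The constants $c$ and $\delta_0$, and those in $O(\cdot)$, depend on the profile, the problem and $\Lambda$. They do not depend on $\epsilon$, $a$, $k$ or $\tau$. Under (H) the pair $(B^0_t,C_t)$ lies in a fixed compact set. We write
$$q_k=k^\top C_tk,\qquad\omega(t)=e^{-t/(4\Lambda\epsilon^2)}.$$

**Lemma A.2.** *Let $D_k$, $k\in\mathbb Z^d\setminus\{0\}$, be $C^1$ functions from $[0,\tau]$ to a finite-dimensional normed space. Suppose that $\|D(t)\|=\sup_k|D_k(t)|$ is bounded and that, for a constant $\zeta\ge0$,*
$$|\epsilon^2\dot D_k+q_kD_k|\le q_k\big(\tfrac12\|D\|+\zeta\big).$$
*Then $\|D(t)\|\le3\|D(0)\|\,\omega(t)+2\zeta$.*

*Proof.* Let $J=\sup_{t\le\tau}(\|D(t)\|-2\zeta)_+/\omega(t)$, which is finite. Put $I(s,t)=\epsilon^{-2}\int_s^tq_k$. Since $q_k\ge1/\Lambda$, we have $\omega(s)\le\omega(t)e^{I(s,t)/4}$. Duhamel's formula gives
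$$
\begin{aligned}
|D_k(t)|&\le\omega(t)\|D(0)\|+\int_0^t\frac{q_k(s)}{\epsilon^2}e^{-I(s,t)}\Big(2\zeta+\frac J2\omega(s)\Big)ds\\
&\le\omega(t)\|D(0)\|+2\zeta+\tfrac23J\omega(t).
\end{aligned}
$$
Thus $J\le\|D(0)\|+\frac23J$. ∎

### A.2. Decorrelation of Position and Phase

**Proposition A.3.** *Let $\psi\in C^2(\mathbb R^d)$ satisfy $|\psi|+|\nabla\psi|+|\nabla^2\psi|\le(1+|x|)^3$. Then on $[0,\tau]$*
$$\sup_k\big|\operatorname{Cov}(\psi(X_t),e_k(Z_t))\big|\le c\epsilon,\qquad |B_t-B^0_t|\le c\delta .$$

*Proof.* Put $\tilde\psi=\psi(X_t)-\mathbb E\psi(X_t)$ and $D_k=\mathbb E[\tilde\psi e_k]$, so that $D_0=0$. Let $\mathcal L=(f-aBG_1)\cdot\nabla+C:\nabla^2$. Itô's formula gives
$$
\begin{aligned}
\epsilon^2\dot D_k+q_kD_k={}&-i\delta\sum_l(k\cdot Bg_l)D_{k+l}\\
&+i\epsilon\,k\cdot\mathbb E\big[(\tilde\psi f+2C\nabla\psi)e_k\big]+\epsilon^2\operatorname{Cov}(\mathcal L\psi,e_k).
\end{aligned}\tag{A.2}
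$$
One integration by parts against $\rho_{\rm in}$ gives $\|D(0)\|\le c\epsilon$.

Work first on an initial interval where $|B-B^0|\le1$. There $|f(x)|\le c(1+|x|)$. The first term on the right of (A.2) is at most $c\delta|k|\|D\|$, which is at most $\frac12q_k\|D\|$ for small $\delta_0$. By (H) and $\epsilon^2(1+a)\le2\epsilon$, the other two terms are at most $c\epsilon|k|$. Lemma A.2 gives $\|D\|\le c\epsilon$.

Apply this bound to multiples of the coordinate functions. Since
$$B-B^0=a\sum_l\operatorname{Cov}(X,e_l)\,g_l^\top,$$
we obtain $|B-B^0|\le c\delta\le\frac12$. The same bound holds at $t=0$ by the estimate on $D(0)$. By continuity, the initial interval is all of $[0,\tau]$. ∎

The components of $|x-m_t|^2(x-m_t)$ are cubic polynomials with bounded coefficients. Proposition A.3 therefore bounds the contribution of $aBG_1$ to $\frac d{dt}\mathbb E|Y|^4$ by $c\delta$, and Itô's formula gives
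$$\frac d{dt}\mathbb E|Y|^4\le4\,\mathbb E\big[|Y|^2Y\cdot(f-\mathbb Ef)\big]+12(\operatorname{tr}C)^2+c\delta.\tag{A.3}$$

**Lemma A.4.** *Given $\Lambda_0$ and $T$, there are $\Lambda$ and $\delta_0$ such that (H) holds whenever $\delta\le\delta_0$, $\tau\le T$ and*
$$|m_t|\le\Lambda_0,\qquad\Lambda_0^{-1}I\preceq C_t\preceq\Lambda_0I\qquad(0\le t\le\tau).\tag{A.4}$$

*Proof.* For any $\Lambda$, take $\delta_0$ so small that, as long as (H) holds, $|B-B^0|\le1$ and the last term of (A.3) is at most $1$. Then $\operatorname{Lip}(f)$ is bounded independently of $\Lambda$, and $\|f-\mathbb Ef\|_4\le2\operatorname{Lip}(f)\|Y\|_4$. By (A.3) and Gronwall's inequality, $\mathbb E|X_t|^4\le M$ as long as (H) holds, with $M$ independent of $\Lambda$. Choose $\Lambda>\max(M,\Lambda_0)$ and conclude by continuity. ∎

### A.3. The Gain Follows the Slow Variables

The bound $|B-B^0|\le c\delta$ is insufficient, because errors in the gain are multiplied by $a$ in (1.1). The next result determines the gain to within $O(\delta\epsilon)$ after an initial layer. Put
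$$S^0=2C-B^0B^{0\top}-C\Sigma^{-1}C .$$

**Proposition A.5.** *There is a $C^1$ function $\mathcal B(\delta,B^0,C)$, independent of $\epsilon$, such that $B^*_t=\mathcal B(\delta,B^0_t,C_t)$ satisfies*
$$|B_t-B^*_t|\le c\delta\big(\epsilon+\omega(t)\big),\qquad|\dot B^*_t|\le c/\epsilon\qquad(0\le t\le\tau).$$
*Moreover*
$$\mathcal B=B^0+\delta^2\sum_{k\ne0}\frac1{q_k}\Big(\frac{S^0kk^\top}{q_k}-I\Big)B^0g_{-k}g_k^\top+O(\delta^3).\tag{A.5}$$

*Proof. Step 1: a closed system.* Let
$$u_k=\mathbb Ee_k,\qquad w_k=\epsilon^{-1}\mathbb E[Ye_k],$$
so that $u_0=1$ and $w_0=0$. We have $|u_k|\le1$, and $|w_k|\le c$ by Proposition A.3. The gain is
$$B=B^0+\delta\sum_lw_lg_l^\top.\tag{A.6}$$
Note that $\mathbb E[Yf^\top]=-B^0B^\top-C\Sigma^{-1}C$. At each fixed time, apply Proposition A.3 to the entries of $(x-m_t)f_t(x)^\top$. This gives
$$\mathbb E\big[(Yf^\top+2C)e_k\big]=Su_k+O(\epsilon),\qquad S=2C-B^0B^\top-C\Sigma^{-1}C .$$
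Now use Itô's formula for $u_k$, and (A.2) with the coordinate functions for $w_k$. For $U_k=(u_k,w_k)$ and $k\ne0$ we obtain
$$\epsilon^2\dot U_k+q_kU_k=q_k\Phi_k(U)+O(\epsilon|k|),\tag{A.7}$$
where $\Phi=(\Phi^u,\Phi^w)$ is defined by
$$
\begin{aligned}
q_k\Phi^u_k&=-i\delta\sum_l(k\cdot Bg_l)u_{k+l},\\
q_k\Phi^w_k&=-i\delta\sum_l(k\cdot Bg_l)w_{k+l}+iSk\,u_k-\delta B\sum_lg_l(u_{k+l}-u_lu_k).
\end{aligned}
$$
In these formulas $B$, and hence $S$, is expressed through $w$ by (A.6). Thus $\Phi$ depends only on $U$ and the parameters $(\delta,B^0,C)$.

*Step 2: contraction.* Consider the real Banach space of bounded sequences $(U_k)_{k\neq0}$ with $U_{-k}=\overline{U_k}$, normed by
$$\|U\|=\sup_k\max(|u_k|,\alpha|w_k|).$$
On this space $\Phi=\mathcal N+\delta\Psi$, where $(\mathcal NU)_k=(0,iS^0k\,u_k/q_k)$. The map $\Psi$ is polynomial in $(U,\delta)$ and smooth in $(B^0,C)$. Because $|k|\le\Lambda q_k$ and $\sum|g_l|<\infty$, it is bounded, together with its first derivatives, for bounded $U$.

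Fix $\alpha>0$ so that $\|\mathcal N\|\le\frac14$. Then fix a closed ball about $0$, independent of $\epsilon$ and $\delta$, that contains $U(t)$ for all $t\le\tau$. For small $\delta_0$, the map $\Phi$ sends this ball into itself with Lipschitz constant at most $\frac12$. Its fixed point $U^*=(u^*,w^*)$ satisfies $\|U^*\|\le2\|\Phi(0)\|\le c\delta$. By the implicit function theorem, $U^*$ is $C^1$ in $(\delta,B^0,C)$, with bounded derivatives. Define
$$\mathcal B=B^0+\delta\sum_lw_l^*g_l^\top .$$

*Step 3: tracking.* By (A.1), $|\dot C|\le c$. By Itô's formula and (H), $|\dot B^0|\le c(1+a)\le c/\epsilon$. Hence $\|\dot U^*\|+|\dot B^*|\le c/\epsilon$ along the trajectory. By (A.7), the difference $D=U-U^*$ satisfies
$$\epsilon^2\dot D_k+q_kD_k=q_k\big(\Phi_k(U)-\Phi_k(U^*)\big)+O(\epsilon|k|).$$
Lemma A.2 gives $\|D\|\le c(\epsilon+\omega)$. The bound on $B-B^*$ follows from (A.6).

*Step 4: expansion.* Since $U^*=O(\delta)$, only the terms containing $u_0=1$ contribute to the sums in $\Phi(U^*)$ at first order. Uniformly in $k$,
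$$u_k^*=-\frac{i\delta}{q_k}\,k\cdot B^0g_{-k}+O(\delta^2),\qquad w^*_k=\frac1{q_k}\big(iS^0k\,u^*_k-\delta B^0g_{-k}\big)+O(\delta^2).$$
Substituting into the definition of $\mathcal B$ gives (A.5). ∎

### A.4. The Corrected Process

Let $\chi_t$ be the solution of (3.1) with parameters $(\delta B^*_t,C_t)$, which exists for small $\delta_0$. Put $\widetilde X_t=X_t+\epsilon\chi_t(Z_t)$. Itô's formula and (3.1) give
$$
\begin{aligned}
d\widetilde X={}&\Big[\epsilon^{-1}\mathcal V(\delta B^*,C)+(I+\nabla\chi)\big(f-a(B-B^*)G_1\big)+\epsilon\,\partial_t\chi\Big]dt\\
&+(I+\nabla\chi)\sqrt{2C}\,dW .
\end{aligned}
$$
By (3.2) and Proposition A.5,
$$\|\chi_t\|_{C^2}+\epsilon\|\partial_t\chi_t\|_\infty\le c\delta,\qquad a|B-B^*|\le c(\delta+a\omega).$$
By Definition 3.1 and (A.5),
$$\epsilon^{-1}\mathcal V(\delta B^*,C)=\lambda_\epsilon\big(\mathcal V_p(B^0,C)+O(\delta)\big),$$
and both sides vanish when $p=\infty$. Consequently
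$$d\widetilde X_t=\big[f_t(X_t)+\lambda_\epsilon\mathcal V_p(B^0_t,C_t)+r_t\big]dt+\big(\sqrt{2C_t}+s_t\big)dW_t,\tag{A.8}$$
where
$$|\widetilde X_t-X_t|+|s_t|\le c\delta,\qquad\|r_t\|_2\le c\big(\delta(1+\lambda_\epsilon)+a\omega(t)\big),\qquad\int_0^\infty a\omega\,dt\le c\delta.\tag{A.9}$$

## Appendix B. Proofs of the Limit Theorems

### B.1. Proof of Theorem 3.3

Choose $\Lambda_0$ so that the mean and covariance of $\bar X$ satisfy (A.4) on $[0,T]$ with $\Lambda_0/2$ in place of $\Lambda_0$. Let $\tau\le T$ be the largest time up to which $X$ satisfies (A.4). By Lemma A.4, the results of Appendix A apply on $[0,\tau]$ when $\eta_0$ is small. Constants may now also depend on $T$ and $\lambda$.

Put $\Delta_t=\|X_t-\bar X_t\|_2$. Covariances are Lipschitz on bounded subsets of $L^2$, so $|B^0-\bar B|+|C-\bar C|\le c\Delta$. The matrix square root and $\mathcal V_p$ are Lipschitz on the compact range in question. Together with $|B-B^0|\le c\delta$, this gives
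$$\|f(X)-\bar f(\bar X)\|_2+\big|\lambda_\epsilon\mathcal V_p(B^0,C)-\lambda\mathcal V_p(\bar B,\bar C)\big|+\big|\sqrt{2C}-\sqrt{2\bar C}\big|\le c(\Delta+\eta),$$
where $\bar f$ is defined as $f$ is, with $(\bar B,\bar C)$ in place of $(B,C)$.

Subtract (3.3) from (A.8). By (A.9) and the Itô isometry,
$$\Delta_t^2\le c\eta^2+c\int_0^t\Delta_s^2\,ds\qquad(t\le\tau).$$
Thus $\Delta_t\le c\eta$ on $[0,\tau]$. For small $\eta_0$ the inequalities (A.4) are then strict at time $\tau$, so $\tau=T$. ∎

### B.2. Proof of Theorem 3.5

Suppose that (H) holds on $[0,\tau]$. Then $B=CA^\top+O(\delta)$, and (A.1) becomes
$$\frac d{dt}C^{-1}=-2\big(C^{-1}-C_{\rm post}^{-1}\big)+O(\delta).$$
Since $C_0=C_{\rm post}$, it follows, with constants independent of $\tau$, that
$$C_t=C_{\rm post}+O(\delta),\qquad f_t(x)=-(x-m_{\rm post})+O\big(\delta(1+|x|)\big).\tag{B.1}$$

(i) Here (3.3) reads
$$d\bar X=\big(-(\bar X-m_{\rm post})+\lambda v\big)dt+\sqrt{2C_{\rm post}}\,dW,$$
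and its law is the Gaussian in the statement. By (A.8), (A.9) and (B.1), the difference $\Xi=\widetilde X-\bar X$ satisfies
$$d\Xi=(-\Xi+r')\,dt+s'\,dW,\qquad\|r'_t\|_2\le c\big(\eta+a\omega(t)\big),\qquad|s'_t|+|\Xi_0|\le c\delta .$$
Variation of constants gives $\|X_t-\bar X_t\|_2\le c\eta$ on $[0,\tau]$, with $c$ independent of $\tau$. By (A.3) and (B.1) we also have
$$\frac d{dt}\mathbb E|Y|^4\le-4\,\mathbb E|Y|^4+12(\operatorname{tr}C_{\rm post})^2+c\delta .$$
Therefore, once $\eta_0$ is small in terms of $\Lambda$, the following hold on $[0,\tau]$:
$$C_t\succeq\tfrac12C_{\rm post},\qquad|m_t|\le|m_{\rm post}|+\lambda|v|+1,$$
$$\mathbb E|Y_t|^4\le\mathbb E|Y_0|^4+3(\operatorname{tr}C_{\rm post})^2+1 .$$
These bounds do not involve $\Lambda$. Choose $\Lambda$ so large that they imply (H) with strict inequalities. By continuity (H) then holds for all time, which proves (i).

(ii) The vector $v$ is real-analytic in $(A,\Sigma)$ on a connected open set. It therefore suffices to find one point where $v\ne0$. Choose $(B,C)$ with $\mathcal V_p(B,C)\neq0$. For small $s>0$ set $A^\top=sC^{-1}B$ and $\Sigma^{-1}=C^{-1}-A^\top A\succ0$. Then $C_{\rm post}=C$ and $v=s^p\mathcal V_p(B,C)\ne0$.

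(iii) Suppose that $\sup_{t\le T}|m_t|\le\Lambda_0$ along a subsequence. Enlarge $\Lambda_0$ so that $2\Lambda_0^{-1}I\preceq C_{\rm post}\preceq\frac12\Lambda_0I$. For small $\delta$, Lemma A.4, (B.1) and continuity show that (A.4) and (H) hold on $[0,T]$. Taking expectations in (A.8) gives
$$m_T-m_0=\lambda_\epsilon T\big(v+O(\delta)\big)+O(1).$$
The right side is unbounded, which is a contradiction. ∎

### B.3. Proof of Theorem 4.1

Choose $\Lambda_0$ from $\bar\rho^{\,0}$ as in Subsection B.1. Take $\Lambda$ from Lemma A.4, and let $\delta_1$ be smaller than the resulting $\delta_0$ of Appendix A. Suppose that $\mathcal E_T(\epsilon_n,a_n)\to0$ along a subsequence. Then (A.4), and hence (H), holds on $[0,T]$ for large $n$.

By Proposition A.5, for each $t>0$ the gain $B_t$ converges to
$$\widehat B_t=\mathcal B(\delta_\infty,\bar B_t,\bar C_t),$$
and the gains are uniformly bounded. Pass to the limit in the integrated form of (A.1), and subtract the same identity for $\bar\rho^{\,0}$. This gives
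$$\int_0^t\big(\widehat B_s\widehat B_s^\top-\bar B_s\bar B_s^\top\big)ds=0\qquad(t\le T).$$
The integrand is continuous, so it vanishes at $s=0$.

At $s=0$ we have $\bar C_0=2C_{\rm post}$ and $\bar B_0=\bar C_0A^\top$. Hence $S^0=2\bar C_0-\bar C_0C_{\rm post}^{-1}\bar C_0=0$, and (A.5) gives
$$\operatorname{tr}\big(\widehat B_0\widehat B_0^\top-\bar B_0\bar B_0^\top\big)=-2\delta_\infty^2\sum_{k\neq0}\frac{|\bar B_0g_k|^2}{k^\top\bar C_0k}+O(\delta_\infty^3).$$
The sum is positive because $A^\top G_1\not\equiv0$. For small $\delta_1$ the trace is therefore negative, which is a contradiction.

For the last assertion, note that a matrix $A$ with $A^\top G_1\not\equiv0$ always exists. Fix one, together with a Gaussian $\rho_{\rm in}$ of covariance $2C_{\rm post}$. If $X$ solves (1.1) for $(A,\Sigma,\epsilon,a)$, then $LX$ solves it for $(A/L,L^2\Sigma,L\epsilon,a)$. Take $L=\delta_\infty/\delta_1$. ∎

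## Appendix C. Details of the Examples

### C.1. Proof of Proposition 3.2

1. If $d=1$, then $\mu$ has a periodic density proportional to $\exp(C^{-1}\int_0^zb)$, so $\int b\,d\mu=0$. If $G_1$ is odd about a point, then $\mu$ is even about that point by uniqueness, and again $\int b\,d\mu=0$. In both cases $\mathcal V$ vanishes for all small $B$, and hence every $\mathcal V_n$ vanishes.

2. Take $C=I$ and $B_{11}=B_{22}=s$, with all other entries of $B$ zero. Then $\mu\propto e^{s\cos z_1}$. The second component of $\mathcal V$ is $-sI_{n-1}(s)/I_0(s)$, where $I_j$ is the modified Bessel function. This vanishes to order exactly $n$ at $s=0$, so $p\le n$.

   Now let $(B,C)$ be arbitrary and $j<n$. Expand $\mathcal V_j$ into products of $j$ Fourier coefficients whose frequencies sum to zero. Each factor comes either from the first component of $G_1$, with frequency $\pm1$, or from the second, with frequency $\pm(n-1)$. If the frequencies from the second component did not cancel among themselves, at least $n-1$ further factors would be needed, forcing $j\ge n$. So they cancel, and $\mathcal V_j$ is unchanged by a phase shift of the second component. Shifting the cosine to a sine makes the profile odd, so $\mathcal V_j=0$ by part 1. Thus $p=n$.

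   For fixed $(B,C)$, the map $G_1\mapsto\mathcal V_2$ is a continuous polynomial. The case $n=2$ shows that it is nonzero for suitable $(B,C)$. A nonzero continuous polynomial on a Banach space is nonzero on an open dense set.

3. Here $b=\beta G_1$ with $\beta=-B\in\mathbb R^d$, and $R=\beta\cdot\nabla Q$ is antisymmetric on $L^2(\mathbb T^d)$. Therefore
$$\mathcal V_2=\beta\langle G_1RG_1\rangle=0,\qquad\mathcal V_3=-\beta\langle G_1(RG_1)^2\rangle .$$
Take $C=I$, $\beta=(1,0,\dots,0)$ and $G_1=\cos z_1+\cos z_2+\cos(z_1+z_2)$. Then $RG_1=-\sin z_1-\frac12\sin(z_1+z_2)$ and $\langle G_1(RG_1)^2\rangle=\frac14$. Genericity follows as in part 2. ∎

### C.2. Proof of Theorem 4.2

*Step 1: reduction.* By uniqueness, the law of $X$ is invariant under $x_1\mapsto-x_1$. So $C_t$ is diagonal and $B_t=(0,\beta_t)^\top$. By (A.1), $C_t=\operatorname{diag}(1,\sigma_t)$, where
$$\dot\sigma=2(\sigma-\sigma^2-\beta^2),\qquad\sigma_0=1.\tag{C.1}$$
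Hence $X^{(1)}$ is a stationary Ornstein–Uhlenbeck process with correlation $e^{-|t|}$, independent of $X_0^{(2)}$ and $W^{(2)}$. The second coordinate solves
$$dX^{(2)}=\big[-(\beta+\sigma)X^{(2)}-a\beta\cos(X^{(1)}/\epsilon)+\beta y\big]dt+\sqrt{2\sigma}\,dW^{(2)}.\tag{C.2}$$

Equation (C.1) gives $0<\sigma\le1$ and $\int_0^T\beta^2\le\frac12+\frac T4$. Therefore $M_t=\exp\int_0^t(\beta+\sigma)$ is bounded above and away from zero. Also $F=\sigma M$ is bounded and has bounded variation on $[0,T]$. All of these bounds are uniform in $\epsilon$ and $a$.

*Step 2: a Volterra equation.* The autocovariance of $\cos(X^{(1)}/\epsilon)$ is
$$\kappa(t)=e^{-1/\epsilon^2}\big(\cosh(e^{-t}/\epsilon^2)-1\big),\qquad t\ge0 .$$
Solve (C.2) by variation of constants, and substitute into $\beta=\sigma+a\operatorname{Cov}(X^{(2)},\cos(X^{(1)}/\epsilon))$. For $\varphi=\beta M$ this gives
$$\varphi(t)+a^2\int_0^t\kappa(t-s)\varphi(s)\,ds=F(t).$$
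Extend $F$ by zero beyond $T$, and extend $\varphi$ by this equation. The extension grows at most exponentially.

Expanding $\cosh$ shows that $\kappa$ is a positive combination of the functions $e^{-2nt}$, $n\ge1$. Its Laplace transform $\hat\kappa$ thus has nonnegative real part on the closed right half-plane, and there $|1+a^2\hat\kappa|\ge1$. It follows that $\hat\varphi=\hat F/(1+a^2\hat\kappa)$ lies in the Hardy space $H^2$, so Plancherel's theorem applies.

*Step 3: the limit.* Put $\nu_\epsilon(\xi)=\epsilon^{-2}\hat\kappa(i\xi)$. For each $u>0$ we have $\kappa(\epsilon^2u)\to\frac12e^{-u}$. Moreover $\kappa(t)\le e^{-t/(2\epsilon^2)}$ for $t\le1$, and $\kappa(t)\le\kappa(1)e^{-2(t-1)}$ for $t\ge1$. Thus $\nu_\epsilon(\xi)\to\frac12$ for each $\xi$.

For every $a\ge0$,
$$\Big|\frac1{1+\delta^2\nu_\epsilon}-\theta\Big|\le2\min\big(1,|\nu_\epsilon-\tfrac12|\big),\qquad|\hat F(i\xi)|\le\frac c{1+|\xi|}.$$
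Plancherel's theorem and dominated convergence give $\sup_a\|\varphi-\theta F\|_{L^2}\to0$. Hence $\beta-\theta\sigma\to0$ in $L^2(0,T)$, and $\beta^2-\theta^2\sigma^2\to0$ in $L^1(0,T)$, uniformly in $a$.

Gronwall's inequality now compares (C.1) with $\dot\sigma=2\sigma-2(1+\theta^2)\sigma^2$, $\sigma_0=1$. The solution of the latter equation is $(1+\theta^2(1-e^{-2t}))^{-1}$. ∎

## Appendix D. Analysis of the Euler Scheme

We prove Theorem 5.1. The estimates below are increasing in $a$, so they also cover $a<1$.

Let $\bar X$ solve (3.3) with $\lambda=0$, and put $\Delta_j=\|X_j-\bar X_{jh}\|_2$. Choose $\Lambda$ and $\eta_1>0$ so that, for $jh\le T$, the bound $\Delta_j\le\eta_1$ implies $C_j\succeq\Lambda^{-1}I$ and $\|X_j\|_2\le\Lambda$. Set $c_1=2\Lambda$ and $\varpi=e^{-h/(c_1\epsilon^2)}$. Assume inductively that $\Delta_j\le\eta_1$ for $j\le n$, where $(n+1)h\le T$.

Let $1\le j\le n$. Given the past up to time $(j-1)h$, the variable $X_j$ is Gaussian, with some mean $\mu_j$ and covariance $2hC_{j-1}$. Write $\mathbb E_{j-1}$ for this conditional expectation and $q_k=k^\top C_{j-1}k$. For $k\neq0$,
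$$\big|\mathbb E_{j-1}e_k(X_j/\epsilon)\big|=e^{-hq_k/\epsilon^2}\le\varpi,$$
$$\big|\mathbb E_{j-1}\big[(X_j-\mu_j)e_k(X_j/\epsilon)\big]\big|=\frac{2h|C_{j-1}k|}\epsilon\,e^{-hq_k/\epsilon^2}\le c\varpi .$$
Since $\|\mu_j-\mathbb EX_j\|_2\le\|X_j\|_2$, these bounds give
$$|B_j-\operatorname{Cov}(X_j,G_0(X_j))|\le ca\varpi .$$
For $j=0$, integration by parts bounds the same difference by $ca\epsilon\le ca\sqrt h$. In all cases the difference is at most $c\eta_h$, and in particular $|B_j|\le c$.

The first conditional estimate also shows that, for $j\ge1$, the vector $G_1(X_j/\epsilon)$ is a bounded martingale difference plus $O(\varpi)$. The matrices $B_j$ are deterministic, so
$$\Big\|ha\sum_{j=0}^nB_jG_1(X_j/\epsilon)\Big\|_2\le ca\big(\sqrt h+\varpi\big)\le c\eta_h .$$

The remaining coefficients satisfy the Lipschitz estimates of Subsection B.1, up to an error $O(\eta_h)$. Moreover $\|\bar X_t-\bar X_{jh}\|_2\le c\sqrt h$ for $jh\le t\le(j+1)h$. Subtracting (3.3) from the summed scheme therefore gives
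$$\Delta_{n+1}^2\le c\eta_h^2+ch\sum_{j\le n}\Delta_j^2 .$$
The same inequality holds at all earlier indices. The discrete Gronwall inequality yields $\Delta_{n+1}\le c\eta_h$, with $c$ independent of $n$. For small $\eta_0$ this is at most $\eta_1$, which closes the induction. ∎
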